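\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\disc}{\mathrm{Disc}}
\newcommand{\qdisc}{\mathrm{QDisc}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}

\title{Quantum Discrepancy of Set Systems: The Perfect Matching Polytope and Dimension-Free Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum discrepancy of Alishahi, Rajaee and Rajaei measures how evenly a set system can be colored, in mean square, by a determinantal projection process. Such a coloring is \emph{repulsive}: its number of red points is fixed, and the colors of any two points have non-positive covariance. We show that among \emph{unbiased} repulsive colorings, in which every point is red with probability $1/2$, the determinantal ones are optimal up to an absolute constant. For every unbiased repulsive coloring there is one unbiased determinantal coloring whose variance is at most $C$ times as large, for all linear statistics simultaneously. Consequently, the unbiased version of quantum discrepancy is, up to a constant factor, the square root of the value of a linear program over the perfect matching polytope.

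We then compare quantum and combinatorial discrepancy with no assumption on the bias. If all sets have at most $s$ elements, then $\disc\le 9\sqrt s\,\qdisc$, whatever the numbers of sets and points, and this is tight up to a constant factor. The proofs use modulo orientations of graphs and the solution of the Kadison--Singer problem.
\end{abstract}

\section{Introduction}
\subsection{Quantum Colorings and Repulsive Colorings}

In 1993, Matou\v sek, Welzl and Wernisch~\cite{MWW} bounded the discrepancy of geometric set systems by means of a simple random coloring. One splits the points into pairs so that no set separates many pairs, and tosses a coin for each pair to decide which point is red and which is blue. Here a \emph{coloring} of $[N]=\{1,\dots,N\}$ is a vector $\sigma\in\{\pm1\}^N$, with $+1$ standing for red, and the \emph{discrepancy} of $\cS\subseteq 2^{[N]}$ is
\[
\disc(\cS)=\min_\sigma\max_{S\in\cS}|\sigma(S)|.
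\]
For $x,f\in\mathbb R^N$ we write $x(S)=\sum_{i\in S}x_i$ and $x(f)=\sum_i x_if_i$.

Alishahi, Rajaee and Rajaei~\cite{ARR} proposed a much larger family of random colorings. A \emph{quantum coloring} is a Hermitian $N\times N$ matrix $\chi$ with $\chi^2=I$. Taking as red points a sample of the determinantal process with kernel $(\chi+I)/2$ gives a random coloring $\xi^\chi$, which satisfies
\[
\E\,\xi^\chi_i=\chi_{ii},\qquad
\cov(\xi^\chi_i,\xi^\chi_j)=-|\chi_{ij}|^2\quad(i\ne j),\qquad
\var\xi^\chi(f)=\tfrac12\big\|[\chi,\diag(f)]\big\|_2^2 .
\]
Throughout, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $\|\cdot\|$ is the operator norm of a matrix or the length of a vector. Diagonal matrices give the deterministic colorings, and adjacency matrices of perfect matchings give the colorings by pairs. By~\cite{ARR}, the \emph{quantum discrepancy} of a set system can be written as
\begin{equation}\label{eq:qdisc}
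\qdisc(\cS)=\min_\chi\max_{S\in\cS}\big(\E\,[\xi^\chi(S)^2]\big)^{1/2}.
\end{equation}

The reason for using determinantal processes is that their points repel each other. The next definition keeps this feature and drops the determinants.

\begin{definition}
A random coloring $\xi$ of $[N]$ is \emph{repulsive} if $\xi([N])$ is constant and $\cov(\xi_i,\xi_j)\le0$ for all $i\ne j$. It is \emph{unbiased} if $\E\,\xi_i=0$ for all $i$. For even $N$, the \emph{unbiased quantum discrepancy} $\qdisc_0(\cS)$ is given by~\eqref{eq:qdisc} with $\chi$ restricted to have zero diagonal.
\end{definition}

Every $\xi^\chi$ is repulsive, and an unbiased repulsive coloring exists only if $N$ is even. We address two questions. How much is lost by insisting that the repulsion be determinantal? And what does a small quantum discrepancy say about ordinary colorings, when there are too many sets for a union bound? We answer the first question in the unbiased case, and give a tight answer to the second in terms of the sizes of the sets.

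The results are stated in the next subsection. Section~\ref{sec:forms} translates variances into weighted graphs. Sections~\ref{sec:unbiased} and~\ref{sec:general} contain the proofs for unbiased and for general colorings, and Section~\ref{sec:remarks} lists what remains open.

\subsection{Main Results}

We begin with unbiased colorings. Let $\PM(V)$ be the \emph{perfect matching polytope}, the convex hull of the incidence vectors of the perfect matchings of the complete graph on $V$. For a weighted graph $w$ put
\[
\cE_w(f)=\sum_{e=ij}w_e(f_i-f_j)^2,
\]
and let $w(\delta S)=\cE_w(\mathbf 1_S)$ be the weight of the edges leaving $S$. We will see in Lemma~\ref{lem:graph} that the variance forms of unbiased repulsive colorings are exactly the forms $\cE_w$ with $w\in\PM([N])$.

Quantum colorings do not produce all of these forms. For instance, take a hexagon with weights $1/2$. If $|\chi_{ij}|^2=w_{ij}$, then two rows of $\chi$ overlap in exactly one position and cannot be orthogonal. Even for a uniformly random subset of given size, exact realization is equivalent to the existence of an equiangular tight frame~\cite{LM}. Our main theorem says that all such obstructions together cost only a constant factor in variance.

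\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every unbiased repulsive coloring $\xi$ of $[N]$ there is a real symmetric quantum coloring $\chi$ with zero diagonal such that
\[
\var\xi^\chi(f)\le C\,\var\xi(f)\qquad\text{for all }f\in\mathbb R^N.
\]
Equivalently, for every $w\in\PM([N])$ there is such a $\chi$ with $\frac12\|[\chi,\diag(f)]\|_2^2\le C\,\cE_w(f)$ for all $f$.
\end{theorem}

The closest earlier results concern thin matchings. Anari, Charikar and Ramakrishnan~\cite{ACR} asked whether a single perfect matching satisfies such an inequality for indicator functions $f$. Haqi and Oveis Gharan~\cite{HO} obtained a polylogarithmic factor, and~\cite{OneTree} gives $O(\log N)$. For general $f$, however, a matching may have to lose a power of $N$, so Theorem~\ref{thm:main} needs quantum colorings that are not matchings. The following example is in the spirit of the known obstructions to spectrally thin trees~\cite{HaOl}.

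\begin{example}\label{ex:theta}
Join two vertices $u,v$ by $k\ge2$ internally disjoint paths with $2k-1$ edges each. Along each path let the edges be alternately light, of weight $1/k$, and heavy, of weight $1-1/k$, starting with a light one. This graph $w$ has $N=2k(k-1)+2$ vertices and is an average of $k$ perfect matchings.

Let $\mu$ be any perfect matching of the complete graph on these vertices. If $\mu$ pairs $u$ with $v$, let $f$ be constant on heavy edges and increase by $1/k$ across each light edge. Otherwise the partner of $u$ lies on a heavy edge, and we let $f$ be the indicator of the two ends of that edge. In both cases $\cE_\mu(f)\ge1$ and $\cE_w(f)\le2/k$. Thus every matching loses a factor $\Omega(\sqrt N)$.
\end{example}

Define the \emph{fractional crossing number} of a set system by
\[
\kappa(\cS)=\min_{w\in\PM([N])}\ \max_{S\in\cS}\ w(\delta S).
\]
This is the natural linear relaxation of the crossing number of matchings (compare~\cite{FLM}), and it can be computed in polynomial time by the ellipsoid method~\cite{GLS}.

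\begin{theorem}\label{thm:lp}
For every set system $\cS$ on an even number of points,
\[
\kappa(\cS)\le\qdisc_0(\cS)^2\le C\,\kappa(\cS)
\qquad\text{and}\qquad
\disc(\cS)\le 3\,\qdisc_0(\cS)^2 .
\]
\end{theorem}

So the advantage of an unbiased quantum coloring over an ordinary one is at most quadratic, regardless of the size of the system. The exponent cannot be improved. The system of all $k$-subsets of $[2k]$ has discrepancy $k$, while any perfect matching shows that $\qdisc_0\le\sqrt k$.

We now allow arbitrary bias. For a system of $M$ sets with $Q=\qdisc(\cS)$, it is proved in~\cite{ARR} that
\begin{equation}\label{eq:arr}
\disc(\cS)=O\big(Q\sqrt{\log(2M)}+\log(2M)\big),
\end{equation}
and, by a separate argument, that $Q=0$ implies $\disc(\cS)=0$. The next theorem controls all $2^N$ subsets with one coloring, and neither $M$ nor $N$ appears in it.

\begin{theorem}\label{thm:round}
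Let $\xi$ be a repulsive coloring of $[N]$, not necessarily unbiased, and let $\theta>0$. There is a coloring $\sigma$ such that
\begin{equation}\label{eq:round}
\big|\sigma(S)-\E\,\xi(S)\big|\le 2\theta|S|+\frac7\theta\var\xi(S)\qquad\text{for all }S\subseteq[N].
\end{equation}
In particular, if every member of $\cS$ has at most $s$ elements, where $s\ge1$, then
\[
\disc(\cS)\le 9\sqrt s\;\qdisc(\cS).
\]
\end{theorem}

This improves on~\eqref{eq:arr} when $\log M$ is large compared with $Q\sqrt s$. It also shows that a non-zero quantum discrepancy is at least $1/(9\sqrt s)$. Taking $\theta=1/4$ gives, for an arbitrary set system, a coloring in which no member with more than $56Q^2+2Q$ elements is monochromatic.

The condition on the covariances is essential. The edges of an odd cycle of length $N$ have discrepancy $2$, although an alternating coloring with one all-red edge, placed at random, has $\E\,[\xi(S)^2]=4/N$ for every edge $S$.

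Finally, the bound of Theorem~\ref{thm:round} is tight.

\begin{theorem}\label{thm:tight}
For all integers $n\ge1$ and $k\ge3$ there is a set system $\cS$ on $N=4n(k-1)$ points such that, with $q=\sqrt{8n/k}$,
\[
\qdisc(\cS)\le q\qquad\text{and}\qquad \disc(\cS)\ge \frac n2\ge\frac{q\sqrt N}{12}.
\]
\end{theorem}

Here $q$ takes every order of magnitude between $N^{-1/2}$ and $N^{1/2}$. For $n=k$ the quantum discrepancy is bounded and the discrepancy is $\Omega(\sqrt N)$. Hence the quadratic bound of Theorem~\ref{thm:lp} fails if $\qdisc_0$ is replaced by $\qdisc$.

\section{Equivalent Forms of the Variance}\label{sec:forms}

\subsection{Repulsive Colorings as Weighted Graphs}

Our weighted graphs have non-negative weights and no loops, and they may have parallel edges. Edges of weight zero are ignored. We write $\deg_w(i)=w(\delta\{i\})$. A \emph{$T$-join} is a set of edges whose set of odd-degree vertices is $T$. The following facts are due to Edmonds~\cite{Edmonds} and to Edmonds and Johnson~\cite{EJ}.

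\begin{proposition}\label{prop:edmonds}
Let $w$ be a weighted graph on $V$.
\begin{enumerate}
\item[(i)] $w\in\PM(V)$ if and only if all degrees equal $1$ and $w(\delta S)\ge1$ for every $S$ of odd size.
\item[(ii)] If $|T|$ is even and $w(\delta S)\ge1$ whenever $|S\cap T|$ is odd, then $w$ dominates, edge by edge, a convex combination of $T$-joins.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:graph}
Let $\xi$ be a repulsive coloring, and put $x=\E\,\xi$ and $w_{ij}=-\cov(\xi_i,\xi_j)$. Then $\var\xi(f)=\cE_w(f)$ for all $f$, and
\begin{equation}\label{eq:parity}
\operatorname{dist}\big(x(S),\,|S|+2\mathbb Z\big)\le w(\delta S)\qquad\text{for all }S.
\end{equation}
The graphs $w$ obtained from unbiased repulsive colorings are exactly the points of $\PM([N])$.
\end{lemma}

\begin{proof}
Since $\xi([N])$ is constant, the rows of the covariance matrix sum to zero. This matrix is therefore the Laplacian of $w$, which is the first claim.

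Choose $m\in|S|+2\mathbb Z$ with $m\le x(S)\le m+2$, and let $t\le1$ be the distance in~\eqref{eq:parity}. By parity, $(\xi(S)-m)(\xi(S)-m-2)\ge0$. Taking expectations gives $\var\xi(S)\ge t(2-t)\ge t$.

If $x=0$, then $\deg_w(i)=\var\xi_i=1$, and~\eqref{eq:parity} gives $w(\delta S)\ge1$ for odd $|S|$. Hence $w\in\PM([N])$. Conversely, given $w\in\PM([N])$, pick a random perfect matching with mean $w$ and color its pairs by independent fair coins. The resulting coloring is unbiased and repulsive, and its graph is $w$.
\end{proof}

\subsection{From Fractional Matchings to Colorings}

Thomassen~\cite{Thomassen} proved the weak $3$-flow and weak circular flow conjectures. We need the following refinement by Lov\'asz, Thomassen, Wu and Zhang~\cite{LTWZ}, in its version for odd edge cuts.

\begin{proposition}\label{prop:ltwz}
Let $k\ge1$. Suppose that every edge cut of odd size in a loopless multigraph has at least $6k+1$ edges. Then the multigraph has an orientation in which the out-degree and the in-degree of each vertex are congruent modulo $2k+1$.
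\end{proposition}

Reading a coloring off such an orientation is the idea behind Jaeger's balanced valuations~\cite{Jaeger}. We use it in the limit $k\to\infty$.

\begin{lemma}\label{lem:three}
For every $w\in\PM(V)$ there is a coloring $\sigma$ of $V$ with $|\sigma(S)|\le3\,w(\delta S)$ for all $S\subseteq V$.
\end{lemma}

\begin{proof}
Choose multigraphs $G_k$, each a union of $6k+1$ perfect matchings, such that $w_k=G_k/(6k+1)$ tends to $w$. As $G_k$ is regular of odd degree, a cut $\delta S$ has odd size only if $|S|$ is odd. Such a cut meets all $6k+1$ matchings, so Proposition~\ref{prop:ltwz} applies.

At each vertex, the out-degree minus the in-degree is odd, divisible by $2k+1$, and at most $6k+1$ in absolute value. It thus equals $(2k+1)\sigma_i$ with $\sigma_i=\pm1$. Summing over $S$ gives $(2k+1)|\sigma(S)|\le(6k+1)\,w_k(\delta S)$. Some $\sigma$ occurs for infinitely many $k$, and it has the required property.
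\end{proof}

We will also use Gale's form of the max-flow min-cut theorem~\cite{Gale}.

\begin{proposition}\label{prop:gale}
If $d\in\mathbb R^V$ satisfies $|d(S)|\le w(\delta S)$ for all $S\subseteq V$, then there is a flow with net outflow $d_i$ at each vertex $i$, in which each edge $e$ carries at most $w_e$, in one of its two directions.
\end{proposition}

\section{Unbiased Quantum Colorings}\label{sec:unbiased}

In this section $A\lesssim B$ means that $A$ is at most an absolute constant times $B$, and inequalities between forms $\cE$ are meant for all $f$.

Fix $w\in\PM([N])$ and the coloring $\sigma$ of Lemma~\ref{lem:three}. We will start from the matrix $\diag(\sigma)$ and cancel its diagonal by plane rotations, each involving a red and a blue point. Prescribing a diagonal by rotations is classical, see~\cite{Horn,Kadison,LM}. The difficulty is to arrange the rotations in a bounded number of layers, with small angles on edges of small weight. The next two subsections prepare a graph that allows this.

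\subsection{Transport from Red to Blue}

A \emph{plan} is a weighted graph in which all degrees equal $1$ and every edge joins a red point to a blue point.

\begin{lemma}\label{lem:plan}
There is a plan $b$ with $\cE_b\le192\,\cE_w$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:gale} there is a flow $\varphi$ with net outflows $\sigma_i$ and $\varphi_e\le3w_e$. After cancelling directed cycles, we may assume that it is acyclic. Let $t_i$ be the larger of the inflow and the outflow at $i$. These two differ by $1$ and have sum at most $3$, so $1\le t_i\le2$.

Give each directed path $i_0i_1\dots i_m$ from a red point to a blue point the mass
\[
\prod_{l=1}^m\varphi_{i_{l-1}i_l}\Big/\prod_{l=0}^m t_{i_l}.
\]
This is the probability of the path for a walk started at $i_0$ that leaves $i$ along an outgoing edge $e$ with probability $\varphi_e/t_i$, and stops at a blue point $i$ with probability $1/t_i$. It is also its probability for the analogous backward walk started at $i_m$, which stops at red points. So if $b_{ij}$ is the total mass of the paths from $i$ to $j$, then $b$ is a plan.

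The product formula also shows that the paths through an edge $e$ have total mass $\varphi_e$. After normalization, their parts before and after $e$ are independent, and are distributed as the backward walk from the tail of $e$ and the forward walk from its head.

For an edge $e$ on a path, let $\rho\ge1$ be the number of red points before it and $\beta\ge1$ the number of blue points after it, the ends of $e$ included. Put $\gamma_e=\rho(\rho+1)\beta(\beta+1)$. On passing to the next edge, either $\rho$ increases or $\beta$ decreases. The pairs $(\rho,\beta)$ along a path are therefore distinct, and $\sum_e1/\gamma_e\le1$. By the Cauchy--Schwarz inequality,
\[
(f_{i_0}-f_{i_m})^2\le\sum_{e=ij\text{ on the path}}\gamma_e\,(f_i-f_j)^2 .
\]
Among the paths through a fixed edge, $\mathbb P[\beta\ge l]\le2^{1-l}$, because the forward walk stops at each blue point with probability at least $1/2$. Hence $\E\,[\beta(\beta+1)]=\sum_{l\ge1}2l\,\mathbb P[\beta\ge l]\le8$, and the same holds for $\rho$. Summing over all paths gives $\cE_b\le64\,\cE_\varphi\le192\,\cE_w$.
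\end{proof}

\subsection{Sparse Plans}

A graph is \emph{$D$-sparse} if each edge can be assigned to one of its ends, called its \emph{owner}, so that no vertex owns more than $D$ edges. It is \emph{sparse} if this holds for an absolute constant $D$. A vertex of a sparse graph may still have many neighbors.

The next proposition is Theorem~1.4 of Kyng, Luh and Song~\cite{KLS}. It strengthens the Kadison--Singer theorem of Marcus, Spielman and Srivastava~\cite{MSS}.

\begin{proposition}\label{prop:kls}
Let $u_e$ be finitely many vectors, and let $Z_e$ be independent real random variables with finite support. There are values $z_e$ in the supports of the $Z_e$ such that
\[
\Big\|\sum_e(z_e-\E Z_e)\,u_eu_e^*\Big\|\le4\,\Big\|\sum_e\var(Z_e)\,(u_eu_e^*)^2\Big\|^{1/2}.
\]
\end{proposition}

We apply it to sampling by effective resistances~\cite{SS}.

\begin{lemma}\label{lem:sparse}
For every weighted graph $a$ and $0<\epsilon<1$ there is a reweighted subgraph $a'$ that is $\lceil32/\epsilon^2\rceil$-sparse and satisfies $(1-\epsilon)\cE_a\le\cE_{a'}\le(1+\epsilon)\cE_a$.
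\end{lemma}

\begin{proof}
Let $L$ be the Laplacian of $a$, restricted to its range, and let $\mathbf e_i$ be the standard basis vectors. For $e=ij$ put $u_e=\sqrt{a_e}\,L^{-1/2}(\mathbf e_i-\mathbf e_j)$, so that $\sum_eu_eu_e^*=I$. Let $\alpha=\epsilon^2/16$ and $q_e=\min(1,\|u_e\|^2/\alpha)$. Let $Z_e$ be $1/q_e$ with probability $q_e$, and $0$ otherwise.

Since $\var(Z_e)\|u_e\|^2\le\alpha$, Proposition~\ref{prop:kls} gives values with $\|\sum_ez_eu_eu_e^*-I\|\le\epsilon$. The weights $a'_e=z_ea_e$ then satisfy the two inequalities.

Every remaining edge has $z_e\|u_e\|^2\ge\alpha$. The sum of $z_eu_eu_e^*$ over the edges inside a set $S$ has rank at most $|S|$ and norm at most $2$. Taking its trace, we see that at most $2|S|/\alpha$ edges remain inside $S$. Hall's theorem now provides the owners.
\end{proof}

Sparsification disturbs the degrees, and we need them to be exact. We also need to keep some weight in reserve, so that the last rotations do not have large angles. The following lemma does both.

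\begin{lemma}\label{lem:reserve}
There is an absolute constant $\eta>0$ such that, for every plan $b$, there is a sparse plan $c=c_1+c_2+c_3$ with $\cE_c\lesssim\cE_b$ and with the following properties.
\begin{enumerate}
\item[(i)] Every vertex has degree at least $\eta$ in $c_2+c_3$.
\item[(ii)] Every edge of $c_2$ has an end whose degree in $c_3$ is at least $\eta$.
\item[(iii)] Every edge of $c_3$ has weight at least $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sparse} to $b$ with $\epsilon=0.01$. This gives a $D$-sparse graph $b'$ with degrees in $[0.99,1.01]$, where $D$ is an absolute constant. Fix the owners of its edges and put $\tau=1/(8D)$.

Call an edge \emph{heavy} if $b'_e\ge\tau$. Let $h$ consist of the heavy edges, each with weight $1$, so that $\cE_h\le8D\,\cE_{b'}$. A vertex is \emph{good} if it lies on a heavy edge, and \emph{bad} otherwise.

\medskip\noindent\textbf{Step 1: the reserve.}
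At a bad vertex, the edges owned by the other end have total weight at least $0.99-D\tau\ge1/2$. Start a walk at every bad vertex. Whenever the walk is at a bad vertex, it crosses one of the edges owned by the other end, chosen with probability proportional to its weight. It stops on reaching a good vertex.

Let $m_l(u)$ be the expected number of walks that arrive at $u$ at time $l$, with $m_0\le1$. A walk enters $u$ only through a non-heavy edge owned by $u$. Therefore
\[
m_{l+1}(u)\le2D\tau\max_vm_l(v),\qquad\text{and so}\qquad m_l(u)\le4^{-l}.
\]
In particular the walks stop almost surely. The expected number of walks that cross an edge $e$ between times $l$ and $l+1$ is at most $2\cdot4^{-l}b'_e$. A walk $v_0v_1\dots v_T$ satisfies
\[
(f_{v_0}-f_{v_T})^2\le\sum_{l<T}2^{l+1}(f_{v_l}-f_{v_{l+1}})^2 .
\]
Hence the expected sum of the left-hand side over all walks is at most $8\,\cE_{b'}(f)$.

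If a walk stops at a vertex of the same color as its starting point, extend it by one heavy edge. It then ends at a good vertex of the opposite color. At most $\sum_{l\ge1}4^{-l}=1/3$ walks stop at any vertex in expectation, so each heavy edge is used for at most $2/3$ extensions in expectation.

Let $\nu_{vu}$ be the probability that the walk from $v$, extended if necessary, ends at $u$. The graph $\nu$ joins bad vertices to good vertices of the opposite color, each bad vertex has degree $1$ in it, and $\cE_\nu\le16\,\cE_{b'}+2\,\cE_h$. Let $\nu'$ be obtained from $\nu$ by Lemma~\ref{lem:sparse} with $\epsilon=1/2$. Then $\cE_{\nu'}+\cE_h\le C_1\cE_b$ for an absolute constant $C_1$. Put
\[
\eta=\frac1{200\,C_1},\qquad c_2=2\eta\,\nu',\qquad c_3=2\eta\,h .
\]
These graphs are sparse, they satisfy (i)--(iii), and $\cE_{c_2+c_3}\le0.01\,\cE_b$. It remains to find a sparse red--blue graph $c_1$ with $\cE_{c_1}\lesssim\cE_b$ and with degrees
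\[
d_i=1-\deg_{c_2+c_3}(i)\in[0.99,1].
\]

\medskip\noindent\textbf{Step 2: a solution with signs.}
Any red--blue graph $a$ satisfies $|\sum_{i\in S}\sigma_i\deg_a(i)|\le a(\delta S)$, because the edges inside $S$ cancel. Applying this to $b$ and to $c_2+c_3$ gives
\[
\Big|\sum_{i\in S}\sigma_id_i\Big|\le1.01\,b(\delta S)\le1.03\,b'(\delta S).
\]
We apply Proposition~\ref{prop:gale} and count flow from red to blue as positive. This gives real numbers $g_e$ with $|g_e|\le1.03\,b'_e$ and $\sum_{e\ni i}g_e=d_i$. At each vertex $\sum_{e\ni i}|g_e|\le1.05$. So the positive values there sum to at least $0.99$, and the negative ones have total absolute value at most $0.03$.

\medskip\noindent\textbf{Step 3: removing the negative edges.}
Call a positive edge $e=vv'$ a \emph{port at $v$ leading to $v'$} if either $v'$ owns $e$ or $g_e\ge\tau$. The ports at a vertex have total weight at least $0.99-D\tau\ge1/2$. At most $D+1.05/\tau\le10D$ ports lead to any given vertex.

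For each vertex $v$ take a copy of $[0,\infty)$. Starting from $0$, place on it consecutive half-open intervals of lengths $|g_e|$, one for each negative edge at $v$. Starting from $0$ again, place consecutive half-open intervals of lengths $g_e/2$, one for each port at $v$. The second family covers the first.

A negative edge $ij$ now has two intervals, which we identify by translation. The port intervals at $i$ and at $j$ cut it into pieces. A piece of length $\lambda$ lies in one port $ij'$ at $i$ and in one port $ji'$ at $j$. For each piece, add $\lambda$ to the edge $ij$, subtract $\lambda$ from $ij'$ and from $ji'$, and create a new edge $i'j'$ of weight $\lambda$. Let $c_1$ be the result.

The degrees have not changed, and every new edge joins opposite colors. The negative edges now have weight zero. A positive edge has lost at most half of its weight at each end, so $c_1\ge0$. Moreover,
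\[
(f_{i'}-f_{j'})^2\le3\big[(f_{i'}-f_j)^2+(f_j-f_i)^2+(f_i-f_{j'})^2\big],
\]
and thus $\cE_{c_1}\le4\,\cE_{|g|}\lesssim\cE_b$.

Finally we assign owners to the new edges. If a piece is the first piece of its negative edge, charge it to the port containing it at the owner of that negative edge. A port receives at most $D$ such charges. Any other piece begins at the left endpoint of a port interval, and we charge it to that port. A port receives at most one charge of this kind. Each new edge is given to the vertex to which the charged port leads, which is one of its ends. No vertex receives more than $10D(D+1)$ new edges, so $c_1$ is sparse.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We need one fact about a single rotation, and one about rotations that share a coordinate.

\begin{lemma}\label{lem:rotation}
Let $A$ be real symmetric, and let $0<t\le\Delta=A_{ii}-A_{jj}$. There is a rotation $G$ of the coordinate plane $(i,j)$, with $\|G-I\|^2\le2t/\Delta$, such that replacing $A$ by $GAG^T$ lowers $A_{ii}$ by $t$, raises $A_{jj}$ by $t$, and fixes the other diagonal entries.
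\end{lemma}

\begin{proof}
A rotation through the angle $\phi\in[0,\pi/2]$ turns $A_{ii}$ into $A_{ii}-\Delta\sin^2\phi\pm A_{ij}\sin2\phi$, where the sign depends on its direction. Choose the direction that makes the last term non-positive. By continuity, the value $A_{ii}-t$ is reached at an angle with $\sin^2\phi\le t/\Delta$. For this angle $\|G-I\|^2=2-2\cos\phi\le2\sin^2\phi$. The sum $A_{ii}+A_{jj}$ and the other diagonal entries are unchanged.
\end{proof}

\begin{lemma}\label{lem:star}
Suppose the edges $e$ form vertex-disjoint stars, and $G_e$ is a rotation of the coordinate plane $e$. If $U$ is the product of the $G_e$ in any order, then
\[
\big\|[U,\diag(f)]\big\|_2^2\le4\sum_{e=ij}\|G_e-I\|^2(f_i-f_j)^2 .
\]
\end{lemma}

\begin{proof}
The matrix $U$ is block diagonal, so it suffices to treat one star, with center $v$. Put $F=\diag(f)-f_vI$. Then $[U,\diag(f)]=(U-I)F-F(U-I)$.

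For a leaf $j$ write $U=U'G_{vj}U''$, where $U'$ and $U''$ are orthogonal and fix $\mathbf e_j$. Then $(U-I)\mathbf e_j=U'(G_{vj}-I)\mathbf e_j$. Since $F\mathbf e_v=0$, it follows that
\[
\|(U-I)F\|_2^2\le\sum_j\|G_{vj}-I\|^2(f_j-f_v)^2 .
\]
The same argument for $U^T$ bounds $\|F(U-I)\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:graph}, the two statements are equivalent. Given $w$, Lemmas~\ref{lem:three}, \ref{lem:plan} and~\ref{lem:reserve} provide a coloring $\sigma$ and a sparse plan $c=c_1+c_2+c_3$ with $\cE_c\lesssim\cE_w$.

Let each vertex number the edges that it owns. Divide each of $c_1,c_2,c_3$ into \emph{layers}, according to the number of the edge and the color of its owner. In a layer, every vertex of one of the two colors has at most one edge, so the layer consists of vertex-disjoint stars. The number $m$ of layers is at most an absolute constant.

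Start with $A=\diag(\sigma)$. Process the edges one at a time and layer by layer, first those of $c_1$, then those of $c_2$, and then those of $c_3$. For an edge $e$ with red end $i$ and blue end $j$, apply Lemma~\ref{lem:rotation} with $t=c_e$.

By induction, $A_{vv}$ is always $\sigma_v$ times the weight of the unprocessed edges at $v$. So when the turn of $e$ comes, $\Delta$ is the sum of the unprocessed weights at its two ends. In particular $\Delta\ge c_e$, and the lemma applies. Moreover $\Delta\ge\eta$, by (i), (ii) or (iii) of Lemma~\ref{lem:reserve}, according as $e$ belongs to $c_1$, $c_2$ or $c_3$. Hence $\|G_e-I\|^2\le2c_e/\eta$.

The final matrix is $\chi=W\diag(\sigma)W^T$, where $W=U_m\cdots U_1$ and $U_l$ is the product of the rotations of the $l$-th layer. It is real symmetric, it satisfies $\chi^2=I$, and its diagonal is zero. Since $\diag(\sigma)$ commutes with $\diag(f)$, the product rule for commutators and Lemma~\ref{lem:star} give
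\[
\big\|[\chi,\diag(f)]\big\|_2\le2\sum_{l=1}^m\big\|[U_l,\diag(f)]\big\|_2
\le2m\Big(\frac8\eta\,\cE_c(f)\Big)^{1/2}\lesssim\cE_w(f)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}

\begin{proof}
If $\chi$ has zero diagonal, then by Lemma~\ref{lem:graph} the graph $w_{ij}=|\chi_{ij}|^2$ lies in $\PM([N])$, and $\E\,[\xi^\chi(S)^2]=w(\delta S)$. This gives $\kappa(\cS)\le\qdisc_0(\cS)^2$.

Now let $w$ attain $\kappa(\cS)$. Theorem~\ref{thm:main}, applied to indicator functions, gives $\qdisc_0(\cS)^2\le C\kappa(\cS)$. Lemma~\ref{lem:three} gives $\disc(\cS)\le3\kappa(\cS)\le3\,\qdisc_0(\cS)^2$.
\end{proof}

\section{Quantum Colorings with Arbitrary Bias}\label{sec:general}

\subsection{Proof of Theorem~\ref{thm:round}}

We cut the graph of the coloring into well-connected parts and round the mean on each part separately. The rounding uses the binary expansion argument of Lov\'asz, Spencer and Vesztergombi~\cite{LSV}.

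\begin{lemma}\label{lem:connected}
Let $w$ be a weighted graph on $V$ with $w(\delta S)\ge\theta>0$ whenever $\emptyset\ne S\ne V$. Let $y\in[-1,1]^V$ satisfy $y(V)\in|V|+2\mathbb Z$. Then there is a coloring $\sigma$ of $V$ with
\[
|\sigma(S)-y(S)|\le\frac6\theta\,w(\delta S)\qquad\text{for all }S\subseteq V.
\]
\end{lemma}

\begin{proof}
Let $T\subseteq V$ have even size. By Proposition~\ref{prop:edmonds}, $w/\theta$ dominates a convex combination of $T$-joins. Each $T$-join contains edge-disjoint paths that pair up the points of $T$, and replacing each path by an edge between its ends increases no cut. We obtain $w^T\in\PM(T)$ with $w^T(\delta(S\cap T))\le w(\delta S)/\theta$. By Lemma~\ref{lem:three} there is a vector $\sigma^T$, equal to $\pm1$ on $T$ and to $0$ elsewhere, such that
\[
|\sigma^T(S)|\le\frac3\theta\,w(\delta S)\qquad\text{for all }S.
\]
In particular $\sigma^T(V)=0$.

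The vector $p=(y+\mathbf 1)/2$ lies in $[0,1]^V$ and has an integer sum. Vectors with dyadic coordinates are dense among such vectors, and there are finitely many colorings. So we may assume that $2^lp$ is an integer vector for some $l$.

If $l\ge1$, the set $T$ of odd coordinates of $2^lp$ has even size. Replace $p$ by $p+2^{-l}\sigma^T$. The new vector lies in $[0,1]^V$, has the same sum, and has denominator $2^{l-1}$. Repeating this leads to a vector $z\in\{0,1\}^V$, and the total change of $p(S)$ is at most $\sum_{l\ge1}2^{-l}\cdot3w(\delta S)/\theta$. Take $\sigma=2z-\mathbf 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
For $\theta\ge1$ every coloring satisfies~\eqref{eq:round}, so let $\theta<1$. Let $x$ and $w$ be as in Lemma~\ref{lem:graph}.

Start with the single part $[N]$. As long as the graph induced on some part has a cut of weight less than $\theta$ with two non-empty sides, split the part along this cut. This is the decomposition into strong components used in~\cite{BK}. Call the final parts $V_1,\dots,V_m$. Any $l\ge1$ of them are separated from each other by $l-1$ of the splits. Hence the edges running between these $l$ parts have total weight at most $\theta(l-1)$.

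Let $n_a$ be a point of $|V_a|+2\mathbb Z$ nearest to $x(V_a)$. Then $|n_a|\le|V_a|$, and by~\eqref{eq:parity},
\[
|n_a-x(V_a)|\le\min\big(1,\,w(\delta V_a)\big).
\]
Choose $y\in[-1,1]^N$ such that, for each $a$, we have $y(V_a)=n_a$ and $y-x$ does not change sign on $V_a$. Apply Lemma~\ref{lem:connected} to $y$ on the graph induced on each part, and let $\sigma$ be the resulting coloring of $[N]$.

Fix $S$, and write $w(\delta S)=w_{\rm in}+w_{\rm out}$, where $w_{\rm in}$ counts the edges inside parts and $w_{\rm out}$ those between parts. By construction,
\[
|\sigma(S)-y(S)|\le\frac6\theta\,w_{\rm in}.
\]
A part that meets both $S$ and its complement contributes at most $1$ to $|y(S)-x(S)|$, and there are at most $w_{\rm in}/\theta$ such parts. The parts contained in $S$ contribute at most
\[
\sum_{V_a\subseteq S}w(\delta V_a)\le w_{\rm out}+2\theta|S|.
\]
Indeed, an edge in this sum either leaves $S$ and is counted once, or runs between two of the at most $|S|$ parts that meet $S$ and is counted at most twice. Adding the three estimates gives~\eqref{eq:round}.

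For the last statement, let $\chi$ attain $Q=\qdisc(\cS)$ and take $\xi=\xi^\chi$. Every $S\in\cS$ has $|\E\,\xi(S)|\le Q$ and $\var\xi(S)\le Q^2$. Therefore
\[
\disc(\cS)\le Q+\inf_{\theta>0}\Big(2\theta s+\frac{7Q^2}\theta\Big)=Q+2\sqrt{14s}\;Q\le9\sqrt s\;Q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

In the example, a quantum coloring spreads one exceptional point evenly over a large block, whereas an ordinary coloring has to put it somewhere.

\begin{proof}
Take $2n$ disjoint groups of points, and call $n$ of them positive and $n$ of them negative. Each group is the disjoint union of a set $B$ of $k$ points and a set $Y$ of $k-2$ points. A \emph{pair} consists of a point of $B$ and a point of $Y$ from the same group. Let $\cS$ consist of the sets that meet each group in nothing, in the whole group, or in a pair, and that meet equally many positive and negative groups in a pair.

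Let $J$ be the $k\times k$ matrix of ones. On a positive group let $\chi$ be $\frac2kJ-I$ on $B$ and $I$ on $Y$. On a negative group use the negative of this matrix. The direct sum is a quantum coloring, and it colors the groups independently. In a positive group, $Y$ is red and $B$ has exactly one red point, chosen uniformly.

A whole group always has sum $0$. A pair has mean $\pm2/k$, according to the sign of its group, and variance $1-(1-2/k)^2\le4/k$. So every member of $\cS$ has mean $0$ and variance at most $8n/k$, and $\qdisc(\cS)\le q$.

Now let $\sigma$ be any coloring, and call a group balanced if its sum is $0$. A group has even size, so the sum of an unbalanced group is at least $2$ in absolute value. If at least $n/2$ groups are unbalanced, then at least $n/4$ of them have sums of the same sign. Their union $S$ has $|\sigma(S)|\ge n/2$.

Otherwise, more than $n/2$ positive groups and more than $n/2$ negative groups are balanced. A balanced group has $k-1$ points of each color, so its set $B$ contains both colors. It therefore contains both a monochromatic pair and a pair with sum $0$. Choose $\lceil n/4\rceil$ monochromatic pairs of one color from distinct positive groups, and $\lceil n/4\rceil$ pairs with sum $0$ from distinct negative groups. Their union $S$ belongs to $\cS$ and has $|\sigma(S)|\ge n/2$.

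Finally, $q\sqrt N\le\sqrt{32}\,n\le6n$.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

An unbiased repulsive coloring must have variance at least $1$ on every set of odd size. Theorem~\ref{thm:main} shows that, up to a constant factor, any form $\cE_w$ with unit degrees that respects this parity constraint bounds the variance of some unbiased determinantal coloring. In particular, a mixture of unbiased quantum colorings can be replaced by a single one at a constant cost in every variance.

The constant $C$ given by our proof is very large, and it would be interesting to know its true size. Theorem~\ref{thm:lp} approximates the value of $\qdisc_0$ in polynomial time, but we do not claim an efficient construction of the matrix $\chi$.

We have not proved a version of Theorem~\ref{thm:main} for biased colorings, nor a formula for $\qdisc$ itself. No efficiently computable formula can be expected, even up to a factor: $\qdisc$ vanishes exactly when $\disc$ does, and deciding this is NP-hard~\cite{CNN}.

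The systems of Theorem~\ref{thm:tight} owe their small quantum discrepancy to large blocks, which can be destroyed by deleting points. This suggests a question that we leave open. If every restriction of a set system to a subset of its points has quantum discrepancy at most $Q$, must its discrepancy be $O(Q^2)$?

\end{document}
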